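\documentclass[9pt,english]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{booktabs}
\usepackage{palatino}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\algrule}{\par\vskip.4\baselineskip\hrule height .2pt\par\vskip.4\baselineskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nnorm}[1]{\|#1\|_{\star}}
\newcommand{\unorm}[1]{\|#1\|_{\phi}}
\newcommand{\nr}[1]{\mathbf{nr}(#1)}
\newcommand{\sr}[1]{\mathbf{sr}(#1)}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\mA}{\mat{A}}
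\newcommand{\mB}{\mat{B}}
\newcommand{\mE}{\mat{E}}
\newcommand{\mG}{\mat{G}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mR}{\mat{R}}
\newcommand{\mU}{\mat{U}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\heta}{\widehat{\eta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Huge{Optimal Linear Sketches for Matrix Multiplication \\ with Application to Linear Embeddings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the product of an $n\times d$ matrix and a $d\times m$ matrix can be recovered from $s$ oblivious linear measurements. The answer is tight up to absolute constants in the size and in the error. It holds for every pair of singular value sequences and every unitarily invariant norm, whenever $\max(n,m)\le s\le d$. A single sketch and a single decoder attain it without knowing the singular values or the norm, and the lower bound applies to arbitrary linear sketches and decoders that know both.
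At high accuracy the optimal size for spectral error is governed by the \emph{nuclear rank}, a parameter that had been superseded by the stable rank. For nuclear rank $r$, spectral error $\eps$ is achieved with $\OO((n+m)r/\eps+r^2/\eps^2)$ measurements, and this is optimal once $n,m\ge r/\eps$. The usual random projection stores on the order of $(n+m)r/\eps^2$ numbers.
As an application, we recover a low-dimensional linear embedding of a point set, with additive error guarantees, from a sketch of this size.
\end{abstract}

\section{Introduction}

Large matrices often have to be compressed before anything is known about them. Their entries may arrive as a stream of additive updates, or they may be sums of pieces held on different machines. The standard tool in these situations is a \emph{linear sketch}, that is, a short list of random linear measurements chosen independently of the data. For matrix multiplication the standard sketch is due to Sarl\'os~\cite{Sar06}. Given $\mX\in\RR^{n\times d}$ and $\mY\in\RR^{d\times m}$, it projects the inner dimension onto $t$ random directions and multiplies the results, at a cost of $(n+m)t$ stored numbers.

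Kyrillidis, Vlachos and Zouzias~\cite{KVZ14} studied which notion of intrinsic dimension controls this task when the error allowed is $\eps\norm{\mX}\norm{\mY}$ in spectral norm. They introduced the nuclear rank and showed that $t$ can be taken of the order of the nuclear rank over $\eps^2$, up to a $\log\log(1/\eps)$ term. Cohen, Nelson and Woodruff~\cite{CNW16} then replaced the nuclear rank by the smaller stable rank, which is optimal for Sarl\'os's scheme. The nuclear rank has since looked like an artifact of a proof.

In this work we ask the same question about \emph{all} linear sketches, and we answer it for every spectrum and every unitarily invariant norm. A budget of $s$ measurements assigns to each factor an explicit \emph{noise floor}, which depends only on its outer dimension and its singular values. The best possible error is essentially the one that would result from knowing each factor up to a perturbation of that size in spectral norm. In particular, for fixed singular values and small $\eps$, the optimal number of measurements is
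\[
\Theta\left((\nr{\mX}+\nr{\mY})^2/\eps^2\right).
\]
So the nuclear rank is the correct parameter for the problem at high accuracy, while the stable rank is the correct parameter for one algorithm. Table~\ref{table:mm} compares the bounds.

\begin{table}[!h]
\centering
\caption{Number of stored measurements for spectral error $\eps\norm{\mX}\norm{\mY}$. In each row, $r$ bounds the named quantity for both factors. The bound in the last row is never larger, up to a constant, than any of the others.}\label{table:mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l c c}\toprule
\textbf{Metric} & \textbf{\# of measurements} & \textbf{Reference}\\ \midrule
Rank & $\OO((n+m)r/\eps^2)$ & \cite{MZ11}\\
Nuclear rank & $\OO((n+m)(r+\log\log(1/\eps))/\eps^2)$ & \cite{KVZ14}\\
Stable rank & $\OO((n+m)r/\eps^2)$ & \cite{CNW16}\\
Nuclear rank, $n,m\ge r/\eps$ & $\Theta((n+m)r/\eps+r^2/\eps^2)$ & Corollary~\ref{cor:spectral}\\
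Singular values $\sigma,\xi$ & $\Theta(\cost_\sigma(\eps\sigma_1)+\cost_\xi(\eps\xi_1))$, see~\eqref{eq:cost} & Corollary~\ref{cor:spectral}\\
\bottomrule
\end{tabular}
\end{table}

The nuclear norm enters for a simple reason. Suppose that the $i$-th singular direction of $\mX$ could be given its own number $t_i$ of random projections. The squared error in a matrix-vector product would be about $\sum_i\sigma_i^2/t_i$. Subject to $\sum_i t_i=s$, this is minimized by $t_i\propto\sigma_i$, and the minimum is $\nnorm{\mX}^2/s$. An oblivious sketch knows neither the directions nor the $\sigma_i$, but it can still realize this allocation. We take many random projections of $\mX$, damp the $t$-th one by a factor proportional to $1/t$, and compress them all together with one Gaussian map. The $t$-th projection survives in direction $i$ when $\sigma_i/t$ is above the compression noise, and the number of such $t$ is proportional to $\sigma_i$.

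As an application, we return to the additive-error embeddings of~\cite{KVZ14}. We obtain the same guarantee from a linear sketch that is smaller by a factor of order $1/\eps$ when the number of points is large.

\vskip.07in
\noindent\textbf{Contributions:}
\begin{enumerate}
\item[$(i)$] We construct one linear sketch whose error adapts to the singular values of both factors, in all unitarily invariant norms at once (Theorem~\ref{thm:main}(a)).
\item[$(ii)$] We prove a matching lower bound for every pair of spectra and every such norm, against arbitrary linear sketches and decoders (Theorem~\ref{thm:main}(b)).
\item[$(iii)$] We apply the sketch to data-driven low-dimensional embeddings (Theorem~\ref{thm:embed}).
\end{enumerate}

\section{Related Work}

Approximate matrix multiplication with Frobenius error was analyzed for sampling in~\cite{DKM06} and for random projections in~\cite{Sar06}. Clarkson and Woodruff~\cite{CW09} proved matching worst-case space bounds for it in the streaming model. Spectral error was studied in~\cite{MZ11,KVZ14,CNW16}. The optimality statement of~\cite{CNW16} concerns the number of rows of a projection that is applied to both factors and followed by multiplication. It does not restrict other sketches or other decoders. Frequent directions~\cite{Lib13} and co-occurring directions~\cite{MMG17} have a better dependence on $\eps$, but they are not linear and they need whole columns to arrive at once.

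Lower bounds for general linear sketches of matrices have mostly concerned the estimation of norms~\cite{LNW14,LW16,Yan26}. The closest to ours is that of Li and Woodruff~\cite{LW16}: estimating the spectral norm of a sufficiently tall matrix with $k$ columns within a factor $1+\eps$ takes $\Omega(k^2/\eps^2)$ measurements. One of our hard distributions hides a few large coordinates in Gaussian noise, as in the sparse recovery lower bound of Price and Woodruff~\cite{PW11}.

Our sketch borrows several ideas. Its first stage is the randomized range finder~\cite{HMT11}. Combining range sketches with a small core sketch is standard in one-pass low-rank approximation~\cite{CW09,TYUC19}. That design already accounts for the term $(n+m)r/\eps$, but a core with $r/\eps$ rows and $r/\eps^2$ columns has $r^2/\eps^3$ entries. The rule $t_i\propto\sigma_i$ is Neyman allocation~\cite{Ney34}, which also underlies multilevel Monte Carlo~\cite{Gil08}. Multiplying by heavy-tailed weights before compressing is the idea of precision sampling~\cite{AKO11}. Here the weights act on the projections and not on the coordinates, so they work in an unknown singular basis. Finally, we group singular values into geometric levels as in~\cite{KVZ14}.

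\section{Preliminaries}

We write $\norm{\mA}$, $\fnorm{\mA}$ and $\nnorm{\mA}$ for the spectral, Frobenius and nuclear norms, and $\sigma_i(\mA)$ for the $i$-th largest singular value. The nuclear rank is $\nr{\mA}=\nnorm{\mA}/\norm{\mA}$ and the stable rank is $\sr{\mA}=\fnorm{\mA}^2/\norm{\mA}^2$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. If $\mG$ is Gaussian with $t$ columns and $\mA$ is fixed, then Chevet's inequality and Gaussian concentration give (see~\cite[Section 10]{HMT11})
\begin{equation}\label{eq:chevet}
\EE\norm{\mA\mG}^2\lesssim\fnorm{\mA}^2+t\norm{\mA}^2 .
\end{equation}

\noindent\textbf{Norms.} Sequences are padded with zeros when needed. We write $z_{\le a}$ for the first $a$ entries of $z$, and $\one_a$ for the sequence of $a$ ones. Every unitarily invariant norm has the form $\unorm{\mA}=\phi(\sigma_1(\mA),\sigma_2(\mA),\dots)$, where $\phi$ is a norm on finite sequences that is invariant under permutations and sign changes. We use the following standard facts~\cite[Chapter IV]{Bha97}. On nonnegative sequences, $\phi$ is monotone under weak majorization. Also, $\unorm{\mA\mB}\le\phi((\sigma_i(\mA)\sigma_i(\mB))_i)$, and $\tr(\mA^\top\mB)\le\unorm{\mA}\|\mB\|_{\phi^*}$ for the dual norm $\phi^*$. Majorization gives, for $z\ge0$,
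\begin{equation}\label{eq:major}
\phi(z)\le\frac{M}{a}\,\phi(\one_a)\quad\text{if }\ \sum_i z_i\le M\ \text{ and }\ \max_i z_i\le\frac Ma,
\qquad\text{and}\qquad
\phi(z_{\le a})\ge\frac{\sum_{i\le a}z_i}{a}\,\phi(\one_a).
\end{equation}

\noindent\textbf{The noise floor.} A \emph{spectrum} is a nonzero, nonnegative, nonincreasing sequence. The spectrum $\sigma$ of $\mX$ is listed with $n$ entries, and the spectrum $\xi$ of $\mY$ with $m$ entries. For $\eta>0$ define
\begin{equation}\label{eq:cost}
k_\sigma(\eta)=\sum_i\min\Big(1,\frac{\sigma_i^2}{\eta^2}\Big),\qquad
\rho_\sigma(\eta)=\sum_i\min\Big(\frac{\sigma_i}{\eta},\frac{\sigma_i^2}{\eta^2}\Big),\qquad
\cost_\sigma(\eta)=n\,k_\sigma(\eta)+\rho_\sigma(\eta)^2 .
\end{equation}
Thus $k_\sigma$ is a smoothed count of the singular values above $\eta$, and $\eta\rho_\sigma$ is a smoothed version of their sum. The function $\cost_\sigma$ is continuous and decreases strictly from $\infty$ to $0$. For a budget $s$, the \emph{noise floor} $\eta_X$ is the solution of $\cost_\sigma(\eta_X)=s$. We define $\cost_\xi$ and $\eta_Y$ in the same way, with $m$ in place of $n$. For $A\ge1$,
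\begin{equation}\label{eq:scaling}
\rho_\sigma(A\eta)\le\rho_\sigma(\eta)/A,\qquad \cost_\sigma(\eta/A)\le A^4\cost_\sigma(\eta).
\end{equation}
Put $k_X=k_\sigma(\eta_X)$, and let $h_X$ be the number of $\sigma_i$ that are at least $\eta_X$. Define $k_Y$ and $h_Y$ likewise. Since $k_\sigma\le\rho_\sigma$, we have
\begin{equation}\label{eq:basic}
h_X\le k_X\le\min\Big(n,\frac sn,\sqrt s\Big),\qquad
\sum_{i\le h_X}\sigma_i\le\eta_X\sqrt s,\qquad
\sum_{i>h_X}\sigma_i^2\le k_X\eta_X^2 .
\end{equation}

\section{Main result}

The problem studied in this section is the following.
\vskip.1in
\noindent\textsc{Sketched Matrix Multiplication Problem:} Choose a random linear map $\mathcal L$ from pairs $(\mX,\mY)\in\RR^{n\times d}\times\RR^{d\times m}$ to real vectors, independently of the input. The length of these vectors is the \emph{size} of the sketch. Choose also a \emph{decoder}, which is any measurable and possibly randomized function of $\mathcal L$ and $\mathcal L(\mX,\mY)$ with values $\mZ\in\RR^{n\times m}$. The goal is to make both the size and $\unorm{\mZ-\mX\mY}$ small.
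\vskip.1in

Let $\mathcal M(\sigma,\xi)$ be the set of pairs with $\sigma_i(\mX)\le\sigma_i$ and $\sigma_i(\mY)\le\xi_i$ for all $i$. The \emph{error profile} of $(\sigma,\xi)$ at budget $s$ is the sequence
\begin{equation}\label{eq:profile}
v=v^X+v^Y,\qquad v^X_i=\min(\sigma_i,\eta_X)\,\xi_i,\qquad v^Y_i=\sigma_i\,\min(\xi_i,\eta_Y).
\end{equation}
It is entrywise nondecreasing in $\sigma$ and $\xi$, and nonincreasing in $s$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for all $n,d,m$ and all $s\ge\max(n,m)$.
\begin{enumerate}
\item[(a)] There are a linear sketch of size at most $Cs$ and a decoder, depending only on $n,d,m,s$, with the following property. For all nonzero $\mX,\mY$, if $v$ is the error profile of their spectra, then
\[
\Prob{\unorm{\mZ-\mX\mY}\le C\,\phi(v)\ \text{ for every unitarily invariant norm}}\ge 9/10 .
\]
\item[(b)] Let $d\ge s$. Fix spectra $\sigma,\xi$ with error profile $v$, and a unitarily invariant norm. Suppose that a linear sketch of size at most $s/600$ and a decoder satisfy $\Prob{\unorm{\mZ-\mX\mY}\le\Delta}\ge1/2$ for every $(\mX,\mY)\in\mathcal M(\sigma,\xi)$. Then
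\[
\Delta\ge c\,\phi(v).
\]
\end{enumerate}
\end{theorem}

To interpret the bound, note that $\phi(v)\le\eta_X\unorm{\mY}+\eta_Y\unorm{\mX}$. We have $\cost_\sigma(\eta)\le2n\fnorm{\mX}^2/\eta^2$ by Cauchy--Schwarz, and $k_\sigma(\eta)\le\rho_\sigma(\eta)\le\nnorm{\mX}/\eta$. Hence
\[
\eta_X\le\fnorm{\mX}\sqrt{\frac{2n}{s}}\qquad\text{and}\qquad\eta_X\le\nnorm{\mX}\Big(\frac ns+\frac1{\sqrt s}\Big).
\]
The first inequality recovers the sketch sizes of~\cite{Sar06} for Frobenius error and of~\cite{CNW16} for spectral error. The second is sharp for large $s$, because $\eta_X\sqrt s\to\nnorm{\mX}$. So for fixed spectra, large $s$ and $d\ge 600s$, the optimal error with $s$ measurements is of the order
\[
\frac{\nnorm{\mX}\unorm{\mY}+\unorm{\mX}\nnorm{\mY}}{\sqrt s}
\]
in every unitarily invariant norm. For the spectral norm, the theorem takes the following form.

\begin{corollary}\label{cor:spectral}
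Let $\eps$ be below a suitable absolute constant, let $d$ be sufficiently large, and require success probability $9/10$.
\begin{enumerate}
\item[$(i)$] The least size of a linear sketch with spectral error $\eps\sigma_1\xi_1$ on $\mathcal M(\sigma,\xi)$ is $\Theta(\cost_\sigma(\eps\sigma_1)+\cost_\xi(\eps\xi_1))$. Moreover, $\eps^2\cost_\sigma(\eps\sigma_1)$ tends to the squared nuclear rank $(\sum_i\sigma_i/\sigma_1)^2$ as $\eps\to0$.
\item[$(ii)$] Let $1\le r\le\min(n,m)$. The least size of a linear sketch with spectral error $\eps$ on all pairs with spectral norms at most $1$ and nuclear norms at most $r$ is
\[
\Theta\left(n\min(n,r/\eps)+m\min(m,r/\eps)+r^2/\eps^2\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For $(i)$, take a constant $A$ with $A\eps\le1$, and let $s$ be the larger of $\cost_\sigma(A\eps\sigma_1)$ and $\cost_\xi(A\eps\xi_1)$. Then $s\ge\max(n,m)$ and $A\eps\sigma_1\xi_1\le v_1\le2A\eps\sigma_1\xi_1$. Apply part (a) with a small $A$ and part (b) with a large $A$, and use~\eqref{eq:scaling}. The limit is immediate from~\eqref{eq:cost}.

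The upper bound in $(ii)$ follows from part (a), since $v_1\le\eta_X+\eta_Y$ and $\cost_\sigma(\eta)\le n\min(n,r/\eta)+r^2/\eta^2$ on this class. For the lower bound apply $(i)$ with $\xi=(1,0,\dots,0)$. Taking $\sigma=\one_{\lfloor r\rfloor}$ gives the last term. Taking $\sigma=(1/2,\eps,\dots,\eps)$ with $\min(n-1,\lfloor r/(2\eps)\rfloor)$ copies of $\eps$, and accuracy parameter $2\eps$, gives the first term. The second term is symmetric.
\end{proof}

The remainder of this section proves Theorem~\ref{thm:main}.

\subsection{The sketch and the upper bound}

By increasing $s$ we may assume that it is a power of $4$. Let $\kappa=\lceil s/n\rceil$, and let $t_p=2^p\sqrt s$ for $p=0,1,\dots,\bar p$, where $2^{\bar p}=\sqrt s$. The sketch of $\mX$ consists of
\begin{equation}\label{eq:sketch}
\mX\Omega,\qquad\mX\Psi,\qquad\mP\vect(\mM),\qquad\text{where }\ \mM=\big[\,\mX\mG_0,\ 2^{-1}\mX\mG_1,\ \dots,\ 2^{-\bar p}\mX\mG_{\bar p}\,\big].
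\end{equation}
Here $\Omega$ is a $d\times4\kappa$ Gaussian matrix, and $\Psi$ is a $d\times C_0\kappa$ Gaussian matrix divided by $\sqrt{C_0\kappa}$, for a large integer constant $C_0$. Each $\mG_p$ is a $d\times t_p$ Gaussian matrix, and $\mP$ is a Gaussian matrix with $4s$ rows. All of them are independent. We sketch $\mY^\top$ in the same way, with $m$ in place of $n$, with the \emph{same} $\mG_p$, and with independent $\Omega,\Psi,\mP$. Since $n\kappa\le2s$, the total size is $\OO(s)$.

The decoder is given in Algorithm~\ref{algo:decode}. Quantities computed from $\mY^\top$ are denoted by $\mU'$, $\beta_j$, $\heta_Y$, $p'_j$ and $\widehat{\by}_{j,p}$. If $\mU$ or $\mU'$ has no columns, the output is zero.

\begin{algorithm}[!htp]
\caption{Decoding the product}\label{algo:decode}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the sketches~\eqref{eq:sketch} of $\mX$ and of $\mY^\top$.
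\algrule
\State Find an orthonormal basis $\mQ=[\bu_1,\bu_2,\dots]$ of the range of $\mX\Omega$ such that the rows of $\mQ^\top\mX\Psi$ are orthogonal, with norms $\alpha_1\ge\alpha_2\ge\cdots$. Set $f=\fnorm{(\mI-\mQ\mQ^\top)\mX\Psi}$.
\State Solve $\rho_\alpha(\heta_X)+f^2/\heta_X^2=\sqrt s$ for $\heta_X$. \emph{Keep} the indices $i$ with $\alpha_i\ge\heta_X$, and let $\mU$ consist of the kept columns $\bu_i$. Give each kept index the level $p_i=\lfloor\log_2(\alpha_i/\heta_X)\rfloor$.
\State Let $\mathcal H$ be the space of matrices shaped like $\mM$ whose $p$-th block has its columns in $\mathrm{span}\{\bu_i:p_i\ge p\}$, for every $p$. Find $\widehat{\mM}\in\mathcal H$ minimizing $\norm{\mP\vect(\widehat{\mM})-\mP\vect(\mM)}$.
\State For $p\le p_i$, set $\widehat{\bx}_{i,p}=2^p\,\bu_i^\top\widehat{\mM}_p$, where $\widehat{\mM}_p$ is the $p$-th block of $\widehat{\mM}$.
\State Repeat Steps 1--4 for $\mY^\top$.
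\State For kept $i$ and $j$, set $\mat K_{ij}=\langle\widehat{\bx}_{i,p},\widehat{\by}_{j,p}\rangle/t_p$ with $p=\min(p_i,p'_j)$.
\algrule
\Statex \textbf{Output:} $\mZ=\mU\mat K\mU'^\top$.
\end{algorithmic}
\end{algorithm}

In the rest of this subsection, $\alpha$ and $\beta$ are restricted to the kept indices. Step 2 guarantees
\begin{equation}\label{eq:levels}
\sum_i2^{p_i}\le\sum_i\frac{\alpha_i}{\heta_X}\le\sqrt s .
\end{equation}
Hence $p_i\le\bar p$, and $\dim\mathcal H=\sum_i\sum_{p\le p_i}t_p\le2s$. The first lemma says that Steps 1 and 2 locate the part of $\mX$ above the noise floor. Its proof is in the appendix.

\begin{lemma}\label{lem:pilot}
With probability at least $0.99$ over $\Omega$ and $\Psi$, the following hold, where $\mX^\perp=(\mI-\mU\mU^\top)\mX$:
\begin{enumerate}
\item[$(i)$] $\heta_X\lesssim\eta_X$, and $\alpha_i\le2\sigma_i$ for all $i$;
\item[$(ii)$] $\norm{\diag(\alpha)^{-1}\mU^\top\mX}\le2$;
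\item[$(iii)$] $\norm{\mX^\perp}\lesssim\eta_X$ and $\fnorm{\mX^\perp}^2\le4\heta_X^2\sqrt s$.
\end{enumerate}
\end{lemma}

We now fix the matrices $\Omega,\Psi$ of both factors so that Lemma~\ref{lem:pilot} holds for $\mX$ and for $\mY^\top$. This fixes $\mathcal H$. The next lemma is the reason for the damping in~\eqref{eq:sketch}. In direction $\bu_i$, every batch of projections up to level $p_i$ is recovered with white noise of size $\OO(\alpha_i)$.

\begin{lemma}\label{lem:noise}
Jointly with the matrices $\mG_p$, the vectors of Step 4 are distributed as
\[
\widehat{\bx}_{i,p}=\bu_i^\top\mX\mG_p+2^p\,\nu_X\,\bg_{i,p},
\]
where the $\bg_{i,p}$ are independent standard Gaussian row vectors, independent of all the $\mG_p$, and $\nu_X\ge0$ is a random scalar with $\EE\nu_X^2\le16\heta_X^2$.
\end{lemma}
\begin{proof}
Let $\mM^\perp$ be the component of $\mM$ orthogonal to $\mathcal H$. Its $p$-th block is $2^{-p}(\mX^\perp+\sum_{i:p_i<p}\bu_i\bu_i^\top\mX)\mG_p$. We have $4^{-p}t_p=2^{-p}\sqrt s$, $\norm{\bu_i^\top\mX}\le2\alpha_i$ and $2^{-p_i}\le2\heta_X/\alpha_i$. With Lemma~\ref{lem:pilot}$(iii)$ and~\eqref{eq:levels}, this gives
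\[
\EE\fnorm{\mM^\perp}^2\le2\sqrt s\,\fnorm{\mX^\perp}^2+\sqrt s\sum_i2^{-p_i}\cdot4\alpha_i^2
\le8s\heta_X^2+8\sqrt s\,\heta_X\sum_i\alpha_i\le16s\heta_X^2 .
\]
Condition on the $\mG_p$ and put $D=\dim\mathcal H$. In orthonormal coordinates, the restriction of $\mP$ to $\mathcal H$ is a $4s\times D$ Gaussian matrix $\mP_1$. Also $\mP\vect(\mM^\perp)=\fnorm{\mM^\perp}\mathbf z$, where $\mathbf z$ is standard Gaussian and independent of $\mP_1$. So $\widehat{\mM}$ is the projection of $\mM$ onto $\mathcal H$ plus the error $\fnorm{\mM^\perp}\mP_1^\dagger\mathbf z$.

Given $\mP_1$, the vector $\mP_1^\dagger\mathbf z$ is centered Gaussian with covariance $(\mP_1^\top\mP_1)^{-1}$. For each unit vector $\bx$, the reciprocal of $\bx^\top(\mP_1^\top\mP_1)^{-1}\bx$ is distributed as the squared distance from one column of $\mP_1$ to the span of the others. It is therefore a $\chi^2$ variable with $4s-D+1$ degrees of freedom. Thus $\mP_1^\dagger\mathbf z$ has the same one-dimensional marginals, and hence the same law, as $\bg/\chi$, where $\bg$ is standard Gaussian in $\mathcal H$ and independent of $\chi$. This law does not depend on the $\mG_p$. Take $\nu_X=\fnorm{\mM^\perp}/\chi$ and use $\EE\chi^{-2}=1/(4s-D-1)\le1/s$.
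\end{proof}

The same representation holds for $\mY^\top$, with a scalar $\nu_Y$ and with noise vectors $\bg'_{j,p}$ that are independent of those for $\mX$. To sum over the levels without a logarithmic loss, we need the errors of independent batches to add in squares. The proof of the next lemma is also in the appendix.

\begin{lemma}\label{lem:sum}
Let $\widetilde{\mG}_p$ be independent Gaussian matrices with $t_p$ columns, and let $\mA_p,\mB_p$ be fixed matrices of rank at most $r_p\le t_p$. Then
\[
\EE\Big\|\sum_p\mA_p\Big(\frac{\widetilde{\mG}_p\widetilde{\mG}_p^\top}{t_p}-\mI\Big)\mB_p\Big\|_2\lesssim\Big(\sum_p\frac{r_p}{t_p}\norm{\mA_p}^2\norm{\mB_p}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\mY^\perp=\mY(\mI-\mU'\mU'^\top)$ and $\mE=\mat K-\mU^\top\mX\mY\mU'$. Then
\begin{equation}\label{eq:split}
\mZ-\mX\mY=\mU\mE\mU'^\top-\mX^\perp\mY-\mU\mU^\top\mX\mY^\perp .
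\end{equation}
A projection does not increase singular values, so Lemma~\ref{lem:pilot}$(iii)$ gives $\sigma_i(\mX^\perp)\lesssim\min(\sigma_i,\eta_X)$. Hence $\unorm{\mX^\perp\mY}\lesssim\phi(v^X)$. In the same way, the last term of~\eqref{eq:split} has norm $\lesssim\phi(v^Y)$.

Write $\mE=\mE_1+\mE_2$, where $\mE_1$ contains the entries with $p_i\le p'_j$. Let $\mat D_p$ and $\mat D'_p$ be the coordinate projections onto $\{i:p_i=p\}$ and $\{j:p'_j\ge p\}$. Form $\widetilde{\mG}_p$ by stacking $\mG_p$, the rows $\bg_{i,p}$ and the rows $\bg'_{j,p}$, using fresh Gaussian rows for kept indices of level below $p$. For real numbers $\nu,\nu'$ define
\[
\mA_p=\frac{1}{\heta_X}\mat D_p\begin{bmatrix}\mU^\top\mX&2^p\nu\mI&0\end{bmatrix},\qquad
\mB_p=\begin{bmatrix}\mY\mU'\\0\\2^p\nu'\mI\end{bmatrix}\diag(\beta)^{-1}\mat D'_p,\qquad
\mat H(\nu,\nu')=\sum_p\mA_p\Big(\frac{\widetilde{\mG}_p\widetilde{\mG}_p^\top}{t_p}-\mI\Big)\mB_p .
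\]
The two noise blocks do not contribute to $\mA_p\mB_p$. By Lemma~\ref{lem:noise} and Step 6,
\begin{equation}\label{eq:factor}
\mE_1=\heta_X\,\mat H(\nu_X,\nu_Y)\,\diag(\beta).
\end{equation}

Consider a fixed point $(\nu,\nu')$ of the rectangle $[0,40\heta_X]\times[0,40\heta_Y]$. We have $\alpha_i<2^{p+1}\heta_X$ when $p_i=p$, and $\beta_j\ge2^p\heta_Y$ when $p'_j\ge p$. So Lemma~\ref{lem:pilot}$(ii)$ gives $\norm{\mA_p}\le44\cdot2^p$ and $\norm{\mB_p}\le42$. Let $r_p$ be the larger of the ranks of $\mat D_p$ and $\mat D'_p$. By~\eqref{eq:levels}, $r_p\le\sqrt s\le t_p$ and
\[
\sum_p\frac{4^pr_p}{t_p}=\frac1{\sqrt s}\sum_p2^pr_p\le\frac1{\sqrt s}\Big(\sum_i2^{p_i}+2\sum_j2^{p'_j}\Big)\le3 .
\]
Lemma~\ref{lem:sum} now gives $\EE\norm{\mat H(\nu,\nu')}\lesssim1$.

The scalars $\nu_X,\nu_Y$ depend on the $\mG_p$, so we need this bound uniformly on the rectangle. Since $\mat H$ is affine in each argument separately, its norm is largest at one of the four corners. By Markov's inequality this maximum is $\OO(1)$ with probability at least $0.99$. By Lemma~\ref{lem:noise}, $(\nu_X,\nu_Y)$ lies in the rectangle with probability at least $0.98$.

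On these events, \eqref{eq:factor} gives $\sigma_i(\mE_1)\lesssim\heta_X\beta_i\le2\heta_X\xi_i$ when $i$ is kept for both factors, and $\sigma_i(\mE_1)=0$ for all larger $i$. For a kept $i$ we have $\heta_X\le\alpha_i\le2\sigma_i$, as well as $\heta_X\lesssim\eta_X$. Therefore $\sigma_i(\mE_1)\lesssim v_i^X$ for all $i$.

The same argument applies to $\mE_2^\top$, with the sets $\{j:p'_j=p\}$ and $\{i:p_i>p\}$, and gives $\sigma_i(\mE_2)\lesssim v^Y_i$. None of the events used depends on $\phi$, and their failure probabilities add up to at most $0.06$. The claim follows from~\eqref{eq:split}.
\end{proof}

\subsection{The lower bound}

Fix a sketch of size $s'\le s/600$ and a decoder as in part (b). We use random inputs of the following kind. A random \emph{label} $\omega$ includes $\mathcal L$ and the decoder's randomness, and it determines $\mY$. Given $\omega$, the matrix $\mX$ is a linear function of an independent standard Gaussian vector $\bg$. The pair $(\mX,\mY)$ is independent of $\mathcal L$ and of the decoder's randomness.

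Given $\omega$, the sketch is an affine function of $\bg$. Let $\Pi$ be the orthogonal projection onto the row space of its linear part, so that $\mZ$ is a function of $\omega$ and $\Pi\bg$. We call the diagonal entries of $\Pi$ the \emph{leverages} of the coordinates of $\bg$.

\begin{lemma}\label{lem:bayes}
Suppose that $(\mX,\mY)\in\mathcal M(\sigma,\xi)$ with probability at least $0.9$ and that, apart from zero rows and columns,
\[
\mX\mY=\diag(\sqrt{x})\,\Gamma\,\diag(w).
\]
Here $w\in\RR^b$ is fixed and nonnegative, $x$ is a fixed probability vector with $\max_ix_i\le1/b$, and the entries of $\Gamma$ are distinct coordinates of $\bg$, selected by $\omega$. Let $\ell_{ij}$ be the leverage of $\Gamma_{ij}$. If $\sum_ix_i\EE\ell_{ij}\le1/100$ for every $j$, then $\phi(w)\lesssim\Delta$.
\end{lemma}
\begin{proof}
Choose a nonnegative $y\in\RR^b$ with $\phi^*(y)=1$ and $\sum_jw_jy_j=\phi(w)$. By Markov's inequality,
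\begin{equation}\label{eq:good}
\sum_{i,j}x_iw_jy_j\ell_{ij}\le\phi(w)/2
\end{equation}
with probability at least $0.98$. The decoder has error at most $\Delta$ with probability at least $0.45$. So we can fix a label that satisfies~\eqref{eq:good} and has conditional success probability at least $0.4$.

Let $\mE$ be the matrix obtained from $\diag(\sqrt x)\Gamma\diag(w)$ by replacing $\bg$ with $(\mI-\Pi)\bg$, and put $W=\unorm{\mE}$. Then $\mX\mY-\mZ$ is the sum of $\mE$ and a function of $\Pi\bg$, and these two terms are independent. Anderson's inequality~\cite{And55} states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. It gives $\Prob{W\le\Delta}\ge0.4$.

Let $L$ be the Lipschitz constant of the seminorm $\bg\mapsto W$. Then $W$ dominates the absolute value of an $\mathcal N(0,L^2)$ variable, so $L\le2.5\Delta$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,W\le L^2$. By Chebyshev's inequality $\EE W\le\Delta+L/\sqrt{0.4}$, and so $\EE W^2\lesssim\Delta^2$.

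Now test $\mE$ against $\Lambda=\diag(\sqrt x)\Gamma\diag(y)$. By~\eqref{eq:chevet}, $\EE\|\Lambda\|_{\phi^*}^2\le\EE\norm{\diag(\sqrt x)\Gamma}^2\lesssim1+b\max_ix_i\le2$. By~\eqref{eq:good} and Cauchy--Schwarz,
\[
\frac{\phi(w)}2\le\sum_{i,j}x_iw_jy_j(1-\ell_{ij})=\EE\tr(\mE^\top\Lambda)\le\big(\EE W^2\big)^{1/2}\big(\EE\|\Lambda\|_{\phi^*}^2\big)^{1/2}\lesssim\Delta.\qedhere
\]
\end{proof}

We apply this lemma to two distributions, one for each term of $\cost_\sigma$. In both, $c_0>0$ is a small absolute constant. By transposition, both results also hold with the two factors exchanged.

\begin{lemma}\label{lem:range}
If $nk_X\ge s/6$, then $\phi(v^X)\lesssim\Delta$.
\end{lemma}
\begin{proof}
Let $q\le n$ be the number of nonzero $\sigma_j$. Put $\lambda_j=\min(\sigma_j,\eta_X)^2$ for $j\le q$, and $b=\min(q,m)$. Take a uniform permutation $\pi$ of $\{1,\dots,q\}$, and let $\bg$ be an $n\times q$ Gaussian matrix with columns $\bg^j$. Column $\pi(j)$ of $\mX$ is $c_0\sqrt{\lambda_j/n}\,\bg^j$, and $\mY_{\pi(j),j}=\xi_j$ for $j\le b$. All other entries are zero.

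We have $\sigma_i(\mX)\le c_0\sigma_i\norm{\bg}/\sqrt n$. By~\eqref{eq:chevet}, the pair lies in $\mathcal M(\sigma,\xi)$ with probability at least $0.9$. The product has the form required by Lemma~\ref{lem:bayes}, with $x_i=1/n$ and $w=c_0v^X$.

It remains to bound the leverages. Fix $\mathcal L$, and let $\mat L_u$ be the matrix by which it acts on column $u$ of $\mX$. If $\mat L_1,\dots,\mat L_q$ all vanish, then so do the leverages. Otherwise, after deleting redundant measurements, we may assume that $[\mat L_1,\dots,\mat L_q]$ has full row rank $s''\le s'$. For positive vectors $\lambda$, define
\[
F(\lambda)=\EE_\pi\log\det\Big(\sum_j\lambda_j\mat L_{\pi(j)}\mat L_{\pi(j)}^\top\Big).
\]
The matrix $\Pi$ projects onto the row space of $[\sqrt{\lambda_j}\,\mat L_{\pi(j)}]_{j\le q}$. Differentiating the determinant gives $\sum_i\EE_\pi\ell_{ij}=\lambda_j\partial_jF$, and $\sum_j\lambda_j\partial_jF=s''$.

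The function $F$ is symmetric and concave. Since $\lambda_1\ge\lambda_j$, it follows that $\partial_1F\le\partial_jF$ for all $j$, and so $\partial_1F\le s'/\sum_j\lambda_j$. By the Cauchy--Binet formula, each determinant is a polynomial in $\lambda$ with nonnegative coefficients. Hence $F$ is also a symmetric convex function of $(\log\lambda_j)_j$, which gives $\lambda_j\partial_jF\le\lambda_1\partial_1F$. Finally, $\sum_j\lambda_j=k_X\eta_X^2$ and $\lambda_1\le\eta_X^2$. For every $j$ we conclude that
\[
\frac1n\sum_i\EE\ell_{ij}\le\frac{s'}{nk_X}\le\frac1{100},
\]
and Lemma~\ref{lem:bayes} applies.
\end{proof}

\begin{lemma}\label{lem:core}
For $1\le a\le h_X$, put $M_a(\sigma)=\sum_{i\le h_X}\min(\sigma_i,\sigma_a)$. Then $M_a(\sigma)\,\phi(\xi_{\le a})/\sqrt s\lesssim\Delta$.
\end{lemma}
\begin{proof}
Write $M=M_a(\sigma)$ and $b=\min(a,m)$. For $i\le h_X$ put $\sigma'_i=\min(\sigma_i,\sigma_a)$ and $x_i=\sigma'_i/M$. Since $M\ge a\sigma_a$, we have $x_i\le1/a$. Since $\sigma'_i\ge\eta_X$ and $M\le\eta_X\sqrt s$, we also have
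\begin{equation}\label{eq:window}
h_X\le\sqrt s\le sx_i\le d .
\end{equation}
Choose distinct indices $u_1,\dots,u_b\in\{1,\dots,d\}$ uniformly at random, and let $\bg$ be an $h_X\times d$ Gaussian matrix. Let $\Gamma$ consist of its columns $u_1,\dots,u_b$. Define
\[
\Theta_{iu}=\begin{cases}\bg_{iu}/\sqrt{sx_i}&\text{if }u\in\{u_1,\dots,u_b\},\\ \bg_{iu}/\sqrt d&\text{otherwise.}\end{cases}
\]
The first $h_X$ rows of $\mX$ are $c_0\diag(\sigma')\Theta$, and $\mY_{u_j,j}=\xi_j$ for $j\le b$. All other entries are zero.

By~\eqref{eq:window}, $\norm{\Theta}\le\norm{\bg}/\sqrt d+\norm{\Gamma}/\sqrt{h_X}$, and this has expectation $\OO(1)$ by~\eqref{eq:chevet}. So the pair lies in $\mathcal M(\sigma,\xi)$ with probability at least $0.9$. Since $\sigma'_i/\sqrt{sx_i}=M\sqrt{x_i/s}$, the product has the form required by Lemma~\ref{lem:bayes}, with $w=c_0M\xi_{\le b}/\sqrt s$.

Fix $\mathcal L$. Let $\mathbf z_{iu}\in\RR^{s'}$ be the coefficient that $\bg_{iu}$ would have in the sketch if every entry of $\Theta$ were scaled by $1/\sqrt d$. The corresponding leverages are $\ell^0_{iu}=\mathbf z_{iu}^\top\mat S^\dagger\mathbf z_{iu}$, where $\mat S=\sum_{i,u}\mathbf z_{iu}\mathbf z_{iu}^\top$. They sum to at most $s'$ and do not depend on the $u_j$. In the actual sketch, $\mathbf z_{iu_j}$ is multiplied by $\sqrt{d/(sx_i)}\ge1$. This increases $\mat S$ in the semidefinite order and preserves its range. Therefore $\ell_{ij}\le\frac{d}{sx_i}\ell^0_{iu_j}$. As $u_j$ is uniform,
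\[
\sum_ix_i\EE\ell_{ij}\le\frac1s\sum_{i,u}\ell^0_{iu}\le\frac{s'}s\le\frac1{100},
\]
and Lemma~\ref{lem:bayes} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Call the factor $X$ \emph{range-limited} if $nk_X\ge s/6$, and \emph{core-limited} otherwise. Use the same terms for $Y$, with $mk_Y$ in place of $nk_X$.

Suppose that $X$ is core-limited. Then $\rho_\sigma(\eta_X)^2\ge5s/6$ and $k_X^2\le nk_X\le s/6$, so
\[
\sum_{i\le h_X}\sigma_i\ge\eta_X\big(\rho_\sigma(\eta_X)-k_X\big)\ge\eta_X\sqrt s/2 .
\]
Let $a=a_X\le h_X$ be the first index at which the partial sums of $\sigma$ reach half of the sum on the left. Both $\sum_{i\le a}\sigma_i$ and $M_a(\sigma)\ge\sum_{i=a}^{h_X}\sigma_i$ are then at least $\eta_X\sqrt s/4$. Lemma~\ref{lem:core} and~\eqref{eq:major} give, respectively,
\begin{equation}\label{eq:median}
\eta_X\,\phi(\xi_{\le a})\lesssim\Delta\qquad\text{and}\qquad\frac{\eta_X\sqrt s}{a}\,\phi(\one_a)\le4\,\phi(\sigma_{\le a}).
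\end{equation}
If $Y$ is core-limited, we define $a_Y$ in the same way, and the symmetric inequalities hold. We now split $v$ at the index $h=\max(h_X,h_Y)$.

\emph{The indices up to $h$.} We first show that $\phi(v^X_{\le h_Y})\lesssim\Delta$. If $X$ is range-limited, this follows from Lemma~\ref{lem:range}. Otherwise use $v^X\le\eta_X\xi$. The indices up to $a=a_X$ are covered by~\eqref{eq:median}. If $a<h_Y$, the sequence $(\xi_j)_{a<j\le h_Y}$ has sum at most $M_a(\xi)$ and entries at most $\xi_a\le M_a(\xi)/a$. By~\eqref{eq:major}, \eqref{eq:median} and Lemma~\ref{lem:core} applied to the factor $Y$,
\[
\eta_X\,\phi\big((\xi_j)_{a<j\le h_Y}\big)\le\frac{\eta_XM_a(\xi)}{a}\,\phi(\one_a)\le\frac{4M_a(\xi)\,\phi(\sigma_{\le a})}{\sqrt s}\lesssim\Delta .
\]
This proves the claim, and by symmetry $\phi(v^Y_{\le h_X})\lesssim\Delta$. For $j>h_Y$ we have $v^X_j\le\sigma_j\xi_j=v_j^Y$, and for $j>h_X$ we have $v^Y_j\le v^X_j$. Hence $v_{\le h}\le2v^X_{\le h_Y}+2v^Y_{\le h_X}$ entrywise, and $\phi(v_{\le h})\lesssim\Delta$.

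\emph{The indices beyond $h$.} Here $v^X_j=v^Y_j=\sigma_j\xi_j$. If either factor is range-limited, Lemma~\ref{lem:range} finishes the proof. Otherwise assume by symmetry that $a=a_X\le a_Y$, and put $z=(\sigma_j\xi_j)_{j>h}$. By~\eqref{eq:basic} and Cauchy--Schwarz, $\sum_jz_j\le\eta_X\eta_Y\sqrt{k_Xk_Y}\le\eta_X\eta_Y\sqrt s$. Since $a\le\sqrt s$, also $\max_jz_j\le\eta_X\eta_Y\le\eta_X\eta_Y\sqrt s/a$. By~\eqref{eq:major} and~\eqref{eq:median},
\[
\phi(z)\le\eta_Y\,\frac{\eta_X\sqrt s}{a}\,\phi(\one_a)\le4\eta_Y\,\phi(\sigma_{\le a})\le4\eta_Y\,\phi(\sigma_{\le a_Y})\lesssim\Delta ,
\]
where the last step is the first inequality of~\eqref{eq:median} for the factor $Y$. Thus $\phi(v)\lesssim\Delta$.
\end{proof}

\section{Application to data-driven low-dimensional embedding}

Theorem~\ref{thm:main} also applies to the following version of the embedding question of~\cite{KVZ14}.

\vskip.1in
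\noindent\textsc{Problem:} {\it The rows $\mathbf a_1,\dots,\mathbf a_n$ of a nonzero matrix $\mA\in\RR^{n\times d}$ are accessible only through an oblivious linear sketch. Compute their images $\mathbf b_1,\dots,\mathbf b_n\in\RR^t$ under some linear map that preserves all squared distances up to an additive error $2\eps\norm{\mA}^2$. The dimension $t$ should not depend on $n$ or $d$, and the sketch should be small.}
\vskip.1in

The solution in~\cite{KVZ14} stores about $\nr{\mA}/\eps^2$ numbers per point. When $n\ge\nr{\mA}/\eps$, the next theorem stores $\OO(\nr{\mA}/\eps)$ numbers per point.

\begin{theorem}\label{thm:embed}
Let $0<\eps<1$ and $s\ge C\left(n\,\nr{\mA}/\eps+\nr{\mA}^2/\eps^2\right)$ for a large absolute constant $C$. From a linear sketch of $\mA$ of size $\OO(s)$ one can compute $\mB\in\RR^{n\times t}$ such that, with probability at least $9/10$, the following hold. We have $t\le2\,\nr{\mA}/\sqrt\eps$ and $\mB=\mA\Phi$ for some $\Phi\in\RR^{d\times t}$. Moreover $\norm{\mB\mB^\top-\mA\mA^\top}\le\eps\norm{\mA}^2$, and the rows of $\mB$ satisfy
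\[
\Big|\,\norm{\mathbf b_i-\mathbf b_j}^2-\norm{\mathbf a_i-\mathbf a_j}^2\Big|\le2\eps\norm{\mA}^2\qquad\text{for all }i,j .
\]
\end{theorem}
\begin{proof}
Run Algorithm~\ref{algo:decode} with $\mX=\mA$ and $\mY=\mA^\top$, and put $\overline{\mZ}=(\mZ+\mZ^\top)/2$. The columns of $\mB$ are the orthonormal eigenvectors of $\overline{\mZ}$ with eigenvalue above $\eps\norm{\overline{\mZ}}/2$, each multiplied by the square root of its eigenvalue.

For the analysis, scale so that $\norm{\mA}=1$. Both noise floors are at most $\nr{\mA}(n/s+1/\sqrt s)$. For large $C$, Theorem~\ref{thm:main}(a) gives $\norm{\overline{\mZ}-\mA\mA^\top}\le\eps/8$. The threshold then lies between $7\eps/16$ and $9\eps/16$, and the discarded eigenvalues lie in $[-\eps/8,9\eps/16]$. So $\norm{\mB\mB^\top-\mA\mA^\top}\le\eps$. Evaluating this quadratic form at $\mathbf e_i-\mathbf e_j$ gives the bound on distances.

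By Weyl's inequality, $\sigma_i(\mA)^2\ge7\eps/16-\eps/8\ge\eps/4$ for $i\le t$. Hence $t\le2\,\nr{\mA}/\sqrt\eps$. Finally, the columns of $\mU$ and $\mU'$ lie in the column space of $\mA$. So do those of $\mB$, which means that $\mB=\mA\Phi$ for some $\Phi$.
\end{proof}

The procedure returns the embedded points, and not the map $\Phi$. For the guarantee on the Gram matrix, its sketch size is optimal over the class $\norm{\mA}\le1$, $\nnorm{\mA}\le r$, when $\eps$ is small, $n\ge r/\eps$ and $d$ is large. Indeed, if $\mA$ is obtained by stacking $\mX/2$ on $\mY^\top/2$, then $\mX\mY/4$ is a block of $\mA\mA^\top$, and Corollary~\ref{cor:spectral}$(ii)$ applies.

\section{Conclusions}

We have determined the trade-off between size and error for linear sketches of a matrix product with large inner dimension, for all spectra and all unitarily invariant norms. The cost of each factor has two parts. The first is its outer dimension times a smoothed rank, and pays for locating the leading singular vectors. The second is the square of a smoothed nuclear norm, and pays for correlating the two factors. Prior knowledge of the spectra or of the norm saves only constant factors.

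Some questions remain. Our lower bound assumes $d\ge s$; for small $d$ it can be cheaper to store a factor exactly, and we have not determined the transition. We count real-valued measurements and treat the random matrices as shared randomness, so the results are not bounds on bits of memory. The matrix $\mP$ is dense, and it would be useful to attain the same size with a sparse or structured map. Finally, for a fixed norm, $\OO(\log(1/\delta))$ independent repetitions reduce the failure probability to $\delta$, but we do not know the optimal dependence on $\delta$.

\begin{thebibliography}{99}

\bibitem{Sar06}
T.~Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' in \emph{FOCS}, 2006, pp. 143--152.

\bibitem{KVZ14}
A.~Kyrillidis, M.~Vlachos, and A.~Zouzias, ``Approximate matrix multiplication with application to linear embeddings,'' arXiv:1403.7683, 2014.

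\bibitem{CNW16}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff, ``Optimal approximate matrix product in terms of stable rank,'' in \emph{ICALP}, 2016. arXiv:1507.02268.

\bibitem{MZ11}
A.~Magen and A.~Zouzias, ``Low rank matrix-valued Chernoff bounds and approximate matrix multiplication,'' in \emph{SODA}, 2011, pp. 1422--1436.

\bibitem{DKM06}
P.~Drineas, R.~Kannan, and M.~W. Mahoney, ``Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication,'' \emph{SIAM J. Comput.}, vol.~36, no.~1, pp. 132--157, 2006.

\bibitem{CW09}
K.~L. Clarkson and D.~P. Woodruff, ``Numerical linear algebra in the streaming model,'' in \emph{STOC}, 2009, pp. 205--214.

\bibitem{Lib13}
E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{KDD}, 2013, pp. 581--588.

\bibitem{MMG17}
Y.~Mroueh, E.~Marcheret, and V.~Goel, ``Co-occurring directions sketching for approximate matrix multiply,'' in \emph{AISTATS}, 2017. arXiv:1610.07686.

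\bibitem{LNW14}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff, ``On sketching matrix norms and the top singular vector,'' in \emph{SODA}, 2014.

\bibitem{LW16}
Y.~Li and D.~P. Woodruff, ``Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings,'' in \emph{APPROX/RANDOM}, 2016. arXiv:2202.09797.

\bibitem{Yan26}
L.~F. Yang, ``Near-optimal bounds for sketching the Schatten norms,'' arXiv:2608.22247, 2026.

\bibitem{PW11}
E.~Price and D.~P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{FOCS}, 2011.

\bibitem{HMT11}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol.~53, no.~2, pp. 217--288, 2011.

\bibitem{TYUC19}
J.~A. Tropp, A.~Yurtsever, M.~Udell, and V.~Cevher, ``Streaming low-rank matrix approximation with an application to scientific simulation,'' \emph{SIAM J. Sci. Comput.}, vol.~41, no.~4, pp. A2430--A2463, 2019.

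\bibitem{Ney34}
J.~Neyman, ``On the two different aspects of the representative method,'' \emph{J. Royal Statistical Society}, vol.~97, no.~4, pp. 558--625, 1934.

\bibitem{Gil08}
M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, no.~3, pp. 607--617, 2008.

\bibitem{AKO11}
A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Streaming algorithms via precision sampling,'' in \emph{FOCS}, 2011.

\bibitem{Bha97}
R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{And55}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp. 170--176, 1955.

\bibitem{Ver18}
R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Appendix}

We use the following bounds for the randomized range finder~\cite[Theorems 10.5 and 10.6]{HMT11}, with the oversampling parameter set equal to the target rank. If $2k$ is at least the rank of $\mX$, the residual vanishes almost surely.

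\begin{lemma}\label{lem:hmt}
Let $k\ge2$, let $\Omega$ be a Gaussian matrix with $2k$ columns, and let $\mQ$ be an orthonormal basis of the range of $\mX\Omega$. Put $\mR=(\mI-\mQ\mQ^\top)\mX$ and $\tau^2=\sum_{i>k}\sigma_i(\mX)^2$. Then $\EE\fnorm{\mR}\lesssim\tau$ and $\EE\norm{\mR}\lesssim\sigma_{k+1}(\mX)+\tau/\sqrt k$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:pilot}}

In this proof, $\alpha$ denotes the full sequence of Step 1. By~\eqref{eq:basic}, $h_X\le k_X\le\kappa$. Apply Lemma~\ref{lem:hmt} with $k=2\kappa$, for which $\tau^2\le k_X\eta_X^2$ and $\sigma_{k+1}\le\eta_X$. By Markov's inequality, with probability at least $0.995$,
\[
\norm{\mR}\lesssim\eta_X,\qquad\fnorm{\mR}^2\lesssim k_X\eta_X^2\le\eta_X^2\sqrt s .
\]
The row space of $\mQ^\top\mX$ has dimension at most $4\kappa$. Neither this space nor $\mR$ depends on $\Psi$. For large $C_0$, with probability at least $0.995$,
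\begin{equation}\label{eq:embed}
\tfrac12\norm{\bx^\top\mQ^\top\mX}\le\norm{\bx^\top\mQ^\top\mX\Psi}\le2\norm{\bx^\top\mQ^\top\mX}\ \text{ for all }\bx,
\qquad\text{and}\qquad\tfrac12\fnorm{\mR}\le f\le2\fnorm{\mR}.
\end{equation}
The first statement is the usual bound on the extreme singular values of a Gaussian matrix~\cite[Theorem 4.6.1]{Ver18}. The second follows from Chebyshev's inequality, because $f^2$ has mean $\fnorm{\mR}^2$ and variance at most $2\fnorm{\mR}^4/(C_0\kappa)$.

By the choice of basis, $\norm{\bx^\top\mQ^\top\mX\Psi}=\norm{\diag(\alpha)\bx}$. So~\eqref{eq:embed} gives $\alpha_i\le2\sigma_i(\mQ^\top\mX)\le2\sigma_i$, and it also gives $(ii)$. For $A\ge2$, by~\eqref{eq:scaling},
\[
\rho_\alpha(A\eta_X)+\frac{f^2}{A^2\eta_X^2}\le\rho_\sigma(A\eta_X/2)+\frac{4\fnorm{\mR}^2}{A^2\eta_X^2}\le\Big(\frac2A+\frac{\OO(1)}{A^2}\Big)\sqrt s .
\]
For a large constant $A$ this is at most $\sqrt s$. The left side of the equation in Step 2 is strictly decreasing, so $\heta_X\le A\eta_X$. This proves $(i)$.

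Let $\mQ_2$ consist of the columns of $\mQ$ that are not kept, so that $\mX^\perp=\mR+\mQ_2\mQ_2^\top\mX$. By~\eqref{eq:embed}, $\norm{\mQ_2^\top\mX}\le2\heta_X$, and hence $\norm{\mX^\perp}\lesssim\eta_X$. By~\eqref{eq:embed} and Step 2,
\[
\fnorm{\mX^\perp}^2=\fnorm{\mR}^2+\fnorm{\mQ_2^\top\mX}^2\le4f^2+4\sum_{i:\,\alpha_i<\heta_X}\alpha_i^2\le4\heta_X^2\sqrt s .
\]
This proves $(iii)$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Let $\widetilde{\mG}'_p$ be independent copies of the $\widetilde{\mG}_p$. The matrices $\Gamma_p=(\widetilde{\mG}_p+\widetilde{\mG}'_p)/\sqrt2$ and $\Gamma'_p=(\widetilde{\mG}_p-\widetilde{\mG}'_p)/\sqrt2$ are independent and Gaussian, and
\[
\widetilde{\mG}_p\widetilde{\mG}_p^\top-\widetilde{\mG}'_p(\widetilde{\mG}'_p)^\top=\Gamma_p(\Gamma'_p)^\top+\Gamma'_p\Gamma_p^\top .
\]
By Jensen's inequality, the expectation in the lemma is at most $2\,\EE\norm{\sum_p\mat F_p(\Gamma'_p)^\top\mB_p}$, where $\mat F_p=\mA_p\Gamma_p/t_p$.

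Condition on the $\Gamma_p$, and consider the Gaussian process $W_{\bx,\by}=\sum_p\bx^\top\mat F_p(\Gamma'_p)^\top\mB_p\by$, indexed by pairs of unit vectors. Its increments satisfy
\[
\EE(W_{\bx,\by}-W_{\bx',\by'})^2\le2\sum_p\norm{\mB_p}^2\norm{\mat F_p^\top(\bx-\bx')}^2+2\sum_p\norm{\mat F_p}^2\norm{\mB_p(\by-\by')}^2 .
\]
The right side is the mean squared increment of the process
\[
\sqrt2\sum_p\Big(\norm{\mB_p}\langle\bg_p,\mat F_p^\top\bx\rangle+\norm{\mat F_p}\langle\bg'_p,\mB_p\by\rangle\Big),
\]
where the $\bg_p$ and $\bg'_p$ are independent standard Gaussian vectors. By the Sudakov--Fernique inequality~\cite[Theorem 7.2.11]{Ver18}, the centered Gaussian process with the larger increments has the larger expected supremum. Therefore
\[
\EE\sup_{\bx,\by}W_{\bx,\by}\le\sqrt2\Big(\sum_p\norm{\mB_p}^2\fnorm{\mat F_p}^2\Big)^{1/2}+\sqrt2\Big(\sum_p\norm{\mat F_p}^2\fnorm{\mB_p}^2\Big)^{1/2}\le2\sqrt2\Big(\sum_pr_p\norm{\mat F_p}^2\norm{\mB_p}^2\Big)^{1/2}.
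\]
By~\eqref{eq:chevet} and $r_p\le t_p$, we have $\EE\norm{\mat F_p}^2\lesssim\norm{\mA_p}^2/t_p$. Taking the expectation over the $\Gamma_p$ and applying Jensen's inequality once more completes the proof. \qed

\end{document}
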